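\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,booktabs,enumitem,algorithm}
\usepackage[noend]{algorithmic}
\setlist[enumerate,1]{label=(\roman*)}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title[Approximability of $k$-Delete Recoverable Robust Problems]{The
Approximability of $k$-Delete Recoverable Robust $0$--$1$ Problems Under
Budgeted Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the $k$-delete recoverable robust $0$--$1$ problem, a plan is fixed, up to
$\Gamma$ of its costs increase, and up to $k$ of its components are then
revoked. We determine, up to a constant factor, how much harder to approximate
this problem is than its deterministic counterpart. The loss is
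$\Theta(1+\log(\Gamma/\max\{\Gamma-k,1\}))$. The upper bound holds for every
$0$--$1$ problem. The lower bound holds unconditionally for black-box
algorithms and, unless $\mathrm{P}=\mathrm{NP}$, for an explicit problem. The
main tool is a reformulation that replaces the exponentially many scenarios by
logarithmically many at a loss of $1+\eps$. It also gives a polynomial-time
approximation scheme for matroid bases and a randomized quasi-polynomial one for
the assignment problem. For fixed $k$, any exact nominal solver yields an
approximation scheme. Finally, the assignment, spanning tree, and shortest path
versions are strongly NP-hard for all fixed $k\ge1$ and $\Gamma\ge2$. This
answers the complexity question raised by Beck, B\"using, and Ljubi\'c.
\end{abstract}

\keywords{Combinatorial optimization, Recoverable robustness, Budgeted
uncertainty, Approximation algorithms, Computational complexity}

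\maketitle

\section{Introduction}

Plans usually have to be fixed before their costs are known. Among the models
that account for this, budgeted uncertainty owes much of its popularity to one
theorem. If at most $\Gamma$ cost coefficients deviate from their nominal
values, the robust counterpart of any $0$--$1$ problem with $n$ variables can be
solved by $n+1$ calls to a nominal solver, and approximation guarantees carry
over without loss (Bertsimas and Sim 2003). Recoverable robustness (Liebchen et
al.\ 2009) makes robust models less conservative by allowing a limited repair
once the costs are revealed. It is natural to ask what remains of the
Bertsimas--Sim theorem when such a repair is possible.

Beck et al.\ (2026) combine the two concepts for arbitrary $0$--$1$ problems
and a particularly simple repair: up to $k$ components of the plan may be
deleted. Typical examples are canceled maintenance tasks and customers who are
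left out of a network upgrade. They develop mixed-integer formulations and exact
methods, and they leave the computational complexity of the problem open.

In this paper, we answer both questions. The exact version of the
Bertsimas--Sim theorem fails already for one deletion and two deviations. An
approximate version holds for every $0$--$1$ problem, with a loss of order
\[
  \Lambda := 1+\log_2\frac{\Gamma}{\max\{\Gamma-k,1\}},
\]
and this order is optimal. The loss is thus constant if $\Gamma$ exceeds $k$ by
a fixed percentage. It grows as $k$ approaches $\Gamma$, and it is logarithmic
in $\Gamma$ once every deviating component can be deleted. We further show that
the loss drops to $1+\eps$ if $k$ is fixed or if the plans are the bases of a
matroid.

The main obstacle is cancellation. The known dual formulations express the
recovery cost as a difference of two terms, each of which can be arbitrarily
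larger than the optimum, so that they cannot be rounded. We show that part of an
optimal recovery can be committed to in the first stage. After this commitment,
the recovery cost has a description in which all terms are non-negative.

\subsection*{Related Literature}

Deletion as a recovery action under budgeted uncertainty goes back to the
knapsack model of B\"using et al.\ (2011). We start from the two dualization
steps that are used there and in Beck et al.\ (2026). Recovery by exchanging
items is studied in Chassein et al.\ (2018) and shown to be NP-hard for
selection problems in Goerigk et al.\ (2022). Further hardness results for
recoverable and two-stage models are given in Gr\"une and Wulf (2024) and
Goerigk et al.\ (2026). In all of these exchange and two-stage models, the final
solution must be feasible for the nominal problem. We are not aware of earlier
approximation guarantees for the $k$-delete model under budgeted uncertainty.
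Without uncertainty, the $k$ most expensive items are simply free. For minimum
cuts, this is the NP-hard network interdiction problem (Wood 1993); see also
Drange et al.\ (2025).

Several of our tools come from other areas. Enumerating monotone sequences on a
geometric grid is a technique from minimum-norm optimization (Chakrabarty and
Swamy 2019). Chen et al.\ (2025) use it to reduce such problems to
logarithmically many budgets, which they add up to obtain a logarithmic ratio.
To solve our reformulation, we use this last idea, the rounding scheme of
Papadimitriou and Yannakakis (2000), and iterative relaxation over matroid
polytopes (Kir\'aly et al.\ 2012; Grandoni et al.\ 2014). Turning a black-box
lower bound into computational hardness by list decoding is an idea of Dobzinski
and Vondr\'ak (2012).

\subsection*{Outline}

Section~\ref{sec:problem} states the problem and the main theorem.
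Section~\ref{sec:ref} contains two reformulations, on which the algorithms in
Section~\ref{sec:alg} are built. The lower bounds are proved in
Section~\ref{sec:hard}, and Section~\ref{sec:conclusion} concludes. Technical
proofs are collected in the appendix.

\section{Problem Statement and Connection to the Deterministic Problem}
\label{sec:problem}

Let $N=[n]:=\{1,\dots,n\}$ be a set of items. We identify $0$--$1$ vectors with
their supports, so that the feasible plans form a non-empty family $X$ of subsets
of~$N$. Item $i$ has a first-stage cost $f_i\ge0$, a nominal cost $a_i\ge0$, and
an increased cost $b_i\ge a_i$, all rational. We write $f(S):=\sum_{i\in S}f_i$
and $t^+:=\max\{t,0\}$. If the items in $U\subseteq N$ are \emph{raised}, the
costs are $c^U_i=b_i$ for $i\in U$ and $c^U_i=a_i$ otherwise. For
$k,\Gamma\in\{0,\dots,n\}$, the recovery cost and its worst case are
\[
  R(S,U):=\min_{K\subseteq S,\,|K|\le k}c^U(S\setminus K),\qquad
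  \beta(S):=\max_{U\subseteq S,\,|U|\le\Gamma}R(S,U).
\]
Note that $\beta$ is monotone under inclusion. The $k$-delete recoverable robust
problem is
\begin{equation}\label{P}
  \min_{S\in X}\ f(S)+\beta(S). \tag{P}
\end{equation}
Unless stated otherwise, we assume $\Gamma\ge1$. Running times are given up to
factors that are polynomial in the input size. We take $\eps\in(0,1]$ with
integer $1/\eps$.

For a finite set $T$, costs $c\ge0$, and an integer $h\ge0$, we have
\begin{equation}\label{eq:dual}
  \min_{K\subseteq T,\,|K|\le h}c(T\setminus K)
  =\max_{\nu\ge0}\Big\{\sum_{i\in T}\min\{c_i,\nu\}-h\nu\Big\}.
\end{equation}
Indeed, ``$\ge$'' holds for every pair $(K,\nu)$. Equality is attained if $\nu$
is the $(h+1)$th largest cost, or $\nu=0$ if $|T|\le h$. Hence, $\beta(S)$ can be
computed in polynomial time by enumerating $\nu$ and choosing $U$ greedily (Beck
et al.\ 2026).

\subsection{The Deterministic Counterpart}

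The example of network interdiction shows that deletions alone can make a problem
hard. To isolate the effect of uncertainty, we compare \eqref{P} with a problem
that has deletions but no uncertainty. Let
\[
  \kappa:=\min\{k,\Gamma\},\qquad r:=\Gamma-\kappa,\qquad s:=k-\kappa.
\]
A \emph{labeling} of a set $S$ is a partition $z=(S_0,S_1,S_2)$ of $S$ with
$|S_1|\le\kappa$ and $|S_2|\le s$. Let $Z$ be the set of all labelings of members
of $X$. For costs $d^0,d^1,d^2\ge0$, the \emph{deterministic counterpart} is
\begin{equation}\label{D}
  \min_{z\in Z}\ d^0(S_0)+d^1(S_1)+d^2(S_2). \tag{D}
\end{equation}
If $\Gamma\ge k$, then $S_2=\emptyset$, and \eqref{D} is precisely the
$k$-delete problem without uncertainty. To see this, note that we may assume
$d^1\le d^0$, and set $f=d^1$ and $a=b=d^0-d^1$. If $\Gamma<k$, then \eqref{D} is
the generalization in which the $k$ deletions come in two kinds with separate
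prices.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that the following holds.
\begin{enumerate}
\item For every $X$, $k$, and $\Gamma$, Problem~\eqref{P} can be approximated
  within $O(\alpha\Lambda)$ in polynomial time with polynomially many calls to an
  $\alpha$-approximation algorithm for~\eqref{D}.
\item For all $k$ and $\Gamma$ with $\Lambda\ge1/c$, there is a family of
  instances with $n=O(k+\Gamma^2)$ and the following property. Every randomized
  algorithm that accesses $X$ only through an exact solver for \eqref{D} and finds
  a $c\Lambda$-approximation with probability at least $1/2$ needs
  $2^{c\sqrt\Gamma}$ calls in the worst case.
\item There is a $0$--$1$ problem for which \eqref{P} with $\Gamma=0$ is solvable
  in polynomial time for all $k$ and all costs, whereas it is NP-hard to
  approximate \eqref{P} within $c\Lambda$ on instances with $k=\Gamma$ and
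  $\Lambda=\Theta(\log n)$.
\end{enumerate}
\end{theorem}

Part~(i) is proved in Section~\ref{sec:general}, and Parts~(ii) and~(iii) are
proved in Section~\ref{sec:tight}.

\section{Reformulations}\label{sec:ref}

We first derive an exact description of $\beta$ without negative terms. We then
discretize it to obtain a small number of linear scenarios.

\subsection{Label-Based Formulation}

We read a labeling as a commitment. Items in $S_2$ are always deleted, items in
$S_1$ are deleted whenever they are raised, and the remaining deletions are chosen
after the costs are revealed. For $|S|>k$, the \emph{canonical} labeling puts $s$
items of $S$ with the largest $a_i$ into $S_2$, and $\kappa$ of the remaining
items with the largest $b_i$ into $S_1$. The next lemma, proved in
Appendix~\ref{app:A}, says that this commitment costs nothing.

\begin{lemma}\label{lem:canonical}
Let $|S|>k$, let $z$ be the canonical labeling of $S$, and let $U\subseteq S$ with
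$|U|\le\Gamma$. Then $R(S,U)$ is attained by a set
$K\supseteq S_2\cup(U\cap S_1)$.
\end{lemma}

For a labeling $z$ and $\mu,w\ge0$, we define
\begin{align*}
  G(z;\mu,w):=rw&+\sum_{i\in S_1}\min\{(a_i-\mu)^+,w\}\\
  &+\sum_{i\in S_0}\max\big\{\min\{a_i,\mu+w\},\,\min\{b_i-w,\mu\}\big\}.
\end{align*}
Every summand is non-negative.

\begin{proposition}\label{prop:label}
Let $S\subseteq N$.
\begin{enumerate}
\item Every labeling $z$ of $S$ satisfies
  $\beta(S)\le\sup_{\nu\ge0}\min_{0\le w\le\nu}G(z;\nu-w,w)$.
\item There are a labeling $z$ of $S$ and a non-decreasing, $1$-Lipschitz function
  $\omega$ with $\omega(0)=0$ such that
  $G(z;\nu-\omega(\nu),\omega(\nu))\le\beta(S)$ for all $\nu\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix a labeling $z$. For $U\subseteq S$ with $|U|\le\Gamma$, let $R_z(U)$ be the
cost of the best recovery that deletes $S_2\cup(U\cap S_1)$ and at most
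$\kappa-|U\cap S_1|$ further items. At most $s+\kappa=k$ items are deleted, so
$R(S,U)\le R_z(U)$. Define
\[
  e_i(\nu):=\begin{cases}
    (\min\{b_i,\nu\}-a_i)^+,& i\in S_0,\\
    (\nu-a_i)^+,& i\in S_1,\\
    0,&\text{otherwise}.
  \end{cases}
\]
By \eqref{eq:dual}, we have $R_z(U)=\max_{\nu\ge0}\Psi(U,\nu)$ with
\begin{align*}
  \Psi(U,\nu)&:=\sum_{i\in S_0\cup(S_1\setminus U)}\min\{c_i^U,\nu\}
    -(\kappa-|U\cap S_1|)\,\nu\\
  &\phantom{:}=\sum_{i\in S_0\cup S_1}\min\{a_i,\nu\}-\kappa\nu
    +\sum_{i\in U}e_i(\nu).
\end{align*}
Let $\omega(\nu)$ be the $\Gamma$th largest of $e_1(\nu),\dots,e_n(\nu)$. Each
$e_i$ is non-decreasing, $1$-Lipschitz, and zero at zero, and so is $\omega$. For
$w\in[0,\nu]$, we have
\[
  \max_U\sum_{i\in U}e_i(\nu)\le\Gamma w+\sum_{i\in N}(e_i(\nu)-w)^+,
\]
with equality for $w=\omega(\nu)$. Now put $\mu=\nu-w$. For $i\in S_0$, the
quantity $\min\{a_i,\nu\}+(e_i(\nu)-w)^+$ equals
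$\max\{\min\{a_i,\nu\},\min\{b_i,\nu\}-w\}$, which is the summand of $i$ in $G$.
For $i\in S_1$, it equals
\[
  \max\{\min\{a_i,\nu\},\mu\}=\mu+\min\{(a_i-\mu)^+,w\}.
\]
Because $\Gamma w-\kappa\nu=rw-\kappa\mu$, we obtain
\begin{equation}\label{eq:key}
  \max_U\Psi(U,\nu)\le G(z;\mu,w)-(\kappa-|S_1|)\mu,
\end{equation}
with equality for $w=\omega(\nu)$. Since $|S_1|\le\kappa$, this proves~(i).

We turn to (ii). If $|S|\le k$, take a labeling with $S_0=\emptyset$ and use the
zero function in place of $\omega$; then $G(z;\nu,0)=0$. Otherwise, take the
canonical labeling. Lemma~\ref{lem:canonical} gives $R_z(U)=R(S,U)$ and thus
$\Psi(U,\nu)\le\beta(S)$ for all $U$ and $\nu$. The claim follows from
$|S_1|=\kappa$ and the equality case of~\eqref{eq:key}.
\end{proof}

\subsection{Box-Based Formulation}

A \emph{box} is a set $B=[\underline\mu,\bar\mu]\times[\underline w,\bar w]$ with
finite non-negative lower ends. We allow $\bar\mu=\infty$. If $r=0$, we also allow
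$\bar w=\infty$ and set $r\bar w=0$. The \emph{range} of $B$ is the interval
$[\underline\mu+\underline w,\bar\mu+\bar w]$, and its \emph{size} is
$\bar\mu+\bar w$. The scenario associated with $B$ is
\begin{align*}
  g_B(z):=r\bar w&+\sum_{i\in S_1}\min\{(a_i-\underline\mu)^+,\bar w\}\\
  &+\sum_{i\in S_0}\max\big\{\min\{a_i,\bar\mu+\bar w\},\,
     \min\{b_i-\underline w,\bar\mu\}\big\}.
\end{align*}
This is a non-negative constant plus an objective function of the form~\eqref{D},
whose coefficients lie between zero and the size of $B$.

A \emph{cover} is a finite set $\cC$ of boxes whose ranges cover $[0,\infty)$.
Term by term, we have $G(z;\mu,w)\le g_B(z)$ for $(\mu,w)\in B$. Hence,
Proposition~\ref{prop:label}(i) yields
\begin{equation}\label{eq:sound}
  \beta(S)\le\max_{B\in\cC}g_B(z)
  \quad\text{for every cover $\cC$ and every labeling $z$ of $S$.}
\end{equation}
To find small covers for which this bound is nearly tight, we need the following
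estimates. They are proved in Appendix~\ref{app:A}.

\begin{lemma}\label{lem:perturb}
Let $z$ be a labeling, let $\mu,w\ge0$, and write $G=G(z;\mu,w)$.
\begin{enumerate}
\item If $0\le\xi\le\mu$, then $G(z;\mu-\xi,w+\xi)\le G+\Gamma\xi$.
\item If $\lambda\ge1$, $\xi\ge0$, and
  $B\subseteq[\mu,\lambda\mu+\xi]\times[w,\lambda w]$, then
  $g_B(z)\le\lambda G+n\xi$.
\item If $G<\mu$, then $g_B(z)=G$ for $B=[\mu,\infty]\times\{w\}$. If $G<w$, then
  $r=0$ and $g_B(z)=G$ for $B=\{\mu\}\times[w,\infty]$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:boxes}
In time $(2n/\eps)^{O(1/\eps)}$, and without access to $X$, one can compute a list
of pairs $(\cC,V)$, each consisting of a cover $\cC=\{B_1,\dots,B_q\}$ and a number
$V\ge0$, such that the following holds.
\begin{enumerate}
\item Each pair satisfies $q=O(\eps^{-2}(\Lambda+\log(1/\eps)))$.
\item In each pair, $B_j$ has size at most $2^{15}(1+\eps)^{-j}V$ for all $j\ge2$.
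\item For every $S\subseteq N$, there are a labeling $z$ of $S$ and a pair with
  $V\le(1+\eps)\beta(S)$ and $g_B(z)\le(1+48\eps)V$ for all $B\in\cC$.
\end{enumerate}
\end{theorem}

\begin{proof}
We construct a pair for a given set $S$ and then count the possible outcomes.

Suppose first that $\beta(S)=0$, and take $V=0$. If at most $k$ items of $S$ have
$b_i>0$, we put them into $S_1\cup S_2$ and use the single box
$[0,\infty]\times\{0\}$, for which $g_B(z)=b(S_0)=0$. Otherwise, at most
$k-\Gamma$ items have $a_i>0$, since else $k+1$ costs could be made positive. In
particular, $r=0$. We put these items into $S_2$ and use the single box
$\{0\}\times[0,\infty]$, for which $g_B(z)=a(S_0\cup S_1)=0$.

Now let $\beta(S)>0$ and $\theta:=1+\eps$. The value $\beta(S)$ is a sum of at most
$n$ of the numbers $a_i,b_i$. Hence, some $V$ of the form $\theta^ja_i$ or
$\theta^jb_i$ with $0\le j\le\lceil\log_\theta n\rceil$ satisfies
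$\beta(S)\le V\le\theta\beta(S)$. Let $z$ and $\omega$ be as in
Proposition~\ref{prop:label}(ii), and set
\[
  \nu_t:=\theta^t\eps V/\Gamma,\qquad \eta:=\eps^2V/n\le\eps\nu_0.
\]
Let $T$ be the first index with $\nu_T>96V$. Then $\nu_T\le192V$ and
$T\le\log_\theta(192\Gamma/\eps)$.

\emph{Step 1: one box per scale.} For $t=0,\dots,T$, let
$w'_t:=\max\{\omega(\nu_t),\nu_0\}$ and $\mu'_t:=\nu_t-w'_t$. By the properties of
$\omega$, both sequences are non-negative and non-decreasing.
Lemma~\ref{lem:perturb}(i) gives
\[
  G(z;\mu'_t,w'_t)\le V+\Gamma\nu_0=(1+\eps)V.
\]
Round $\mu'_t$ up to $\mu_t\in\{\eta,\theta\eta,\theta^2\eta,\dots\}$ and $w'_t$ up
to $w_t\in\{\nu_0,\nu_1,\dots\}$. Then $\mu_t\le\theta\mu'_t+\eta$ and
$w_t\le\theta w'_t$, so that $\nu_t\le\mu_t+w_t\le\nu_{t+2}$. The box
\[
  A_t:=[\mu_t,\theta^3\mu_t]\times[w_t,\theta^3w_t]
\]
therefore has size at most $\nu_{t+5}$, and its range contains
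$[\nu_{t+2},\nu_{t+3}]$. Applying Lemma~\ref{lem:perturb}(ii) to $(\mu'_t,w'_t)$
with $\lambda=\theta^4$ and $\xi=\theta^3\eta$ yields
\begin{equation}\label{eq:box}
  g_{A_t}(z)\le\theta^4(1+2\eps)V\le(1+47\eps)V\le48V.
\end{equation}

\emph{Step 2: the two ends.} The box $A_{-1}:=\{0\}\times[0,\nu_2]$ has range
$[0,\nu_2]$. Since $(\mu'_0,w'_0)=(0,\nu_0)$, we have
$g_{A_{-1}}(z)=G(z;0,\nu_2)\le\theta^2G(z;0,\nu_0)\le\theta^3V$. At the other end,
$\max\{\mu_T,w_T\}>48V\ge G(z;\mu_T,w_T)$. Lemma~\ref{lem:perturb}(iii) thus
provides a box $A_\infty$ whose range contains $[\nu_{T+2},\infty)$ and for which
$g_{A_\infty}(z)\le g_{A_T}(z)$. The boxes $A_{-1},A_0,\dots,A_T,A_\infty$ form a
cover, and all of them satisfy the bound~\eqref{eq:box}. If $r=0$, their number
already satisfies~(i).

\emph{Step 3: merging for $r\ge1$.} By \eqref{eq:box}, we have
$\nu_0\le w_t\le48V/r$. Hence, $w_t$ takes at most
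$1+\log_\theta(48\Gamma/(\eps r))$ values. Consider the consecutive indices
$t\in\{0,\dots,T\}$ that share one such value, and let $Q_t\in[0,48V]$ be the sum
over $S_0$ in $g_{A_t}(z)$. On these indices, $Q_t$ is non-decreasing. Grouping by
$\lfloor Q_t/(\eps V)\rfloor$ splits them into at most $48/\eps+1$ runs. We replace
the boxes of each run $t,\dots,t'$ by
$B=[\mu_t,\theta^3\mu_{t'}]\times[w_t,\theta^3w_t]$, which contains all of them.
Then
\[
  g_B(z)=g_{A_t}(z)+Q_{t'}-Q_t\le(1+48\eps)V,
\]
and the number of boxes satisfies~(i).

\emph{Step 4: ordering and counting.} Let $B_1=A_\infty$, and order the other boxes
by decreasing last index. For $j\ge2$, the last index of $B_j$ is at most $T-j+2$.
Its size is thus at most $\nu_{T-j+7}\le192\,\theta^{7-j}V$, which proves~(ii).

The cover is determined by $V$, the sequences $(\mu_t)$ and $(w_t)$, the division
into runs, and one of two choices for $A_\infty$. Both sequences are
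non-decreasing. Their lengths and their numbers of possible values are at most
some $M=O(\eps^{-1}\log(2n/\eps))$, so there are at most $4^M$ choices for each.
There are at most $2^M$ divisions into runs. We enumerate all combinations and
keep those that give a cover satisfying (i) and~(ii).
\end{proof}

By \eqref{eq:sound} and Theorem~\ref{thm:boxes}, solving the min-max problem
\begin{equation}\label{eq:minmax}
  \min_{z\in Z}\ \max_{B\in\cC}\ \{f(S)+g_B(z)\}
\end{equation}
for every listed cover approximates \eqref{P} within $1+97\eps$. Here and below,
$S$ denotes the set that is labeled by $z$. For fixed $\eps$, there are
polynomially many problems~\eqref{eq:minmax}, and each has $O(\Lambda)$ scenarios.

\section{Approximate Solution Approaches}\label{sec:alg}

Table~\ref{tab} gives an overview of the guarantees in this section and of the
limits that are established in Section~\ref{sec:hard}.

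\begin{table}[ht]
\centering
\caption{Guarantees for Problem~\eqref{P}. Running times are polynomial for fixed
$\eps$ unless shown. The assignment algorithm is randomized.}\label{tab}
\small
\begin{tabular}{lll}
\toprule
setting & ratio & limit\\
\midrule
any $X$, ratio $\alpha$ for \eqref{D} & $O(\alpha\Lambda)$ & $\Omega(\Lambda)$\\
assignment, shortest path & $1+\eps$ in time $n^{O_\eps(\Lambda)}$
  & strongly NP-hard\\
matroid bases & $1+\eps$ & strongly NP-hard\\
any $X$, nominal ratio $\alpha$, fixed $k$ & $(1+\eps)\alpha$ & strongly NP-hard\\
\bottomrule
\end{tabular}
\end{table}

\subsection{General $0$--$1$ Problems}\label{sec:general}

Since the scenarios are non-negative, their sum approximates their maximum. This
leads to Algorithm~\ref{alg:sum}.

\begin{algorithm}[ht]
\caption{Scenario Aggregation}\label{alg:sum}
\begin{algorithmic}[1]
\REQUIRE An instance of \eqref{P}, an $\alpha$-approximation algorithm for
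  \eqref{D}
\STATE Compute the list of Theorem~\ref{thm:boxes} for $\eps=1$.
\FOR{each listed cover $\cC$}
\STATE Apply the given algorithm to minimize $f(S)+\sum_{B\in\cC}g_B(z)$ over $Z$.
\ENDFOR
\RETURN the computed plan with the smallest value $f(S)+\beta(S)$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $S^*$ be optimal, let $z^*$ and $\cC$ be given by
Theorem~\ref{thm:boxes}(iii), and let $z$ be the labeling computed for $\cC$. A
non-negative constant in the objective does not harm the ratio~$\alpha$. Using
\eqref{eq:sound}, we obtain
\begin{align*}
  f(S)+\beta(S)\le f(S)+\sum_{B\in\cC}g_B(z)
  &\le\alpha\Big(f(S^*)+\sum_{B\in\cC}g_B(z^*)\Big)\\
  &\le\alpha\big(f(S^*)+98\,|\cC|\,\beta(S^*)\big).
\end{align*}
The claim follows from $|\cC|=O(\Lambda)$.
\end{proof}

\subsection{Assignment and Shortest Path Problems}

\begin{theorem}\label{thm:assignment}
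For the assignment and the shortest path problem, \eqref{P} can be approximated
within $O(\Lambda)$ in polynomial time, and within $1+\eps$ in time
$(2n/\eps)^{O(\eps^{-2}(\Lambda+\log(1/\eps)))}$. For the assignment problem, the
algorithms are randomized.
\end{theorem}

\begin{proof}
Consider minimizing over $Z$ the maximum of $q$ affine functions with non-negative
coefficients and constants. We show that this can be done within $1+\eps$ in time
$(2n/\eps)^{O(q)}$, following Papadimitriou and Yannakakis (2000). The case $q=1$
is \eqref{D} and gives the first claim. The second follows from \eqref{eq:minmax}
after rescaling $\eps$.

Replace each edge by three parallel edges, one for each label. Guess a number $Y$
between the optimum and twice the optimum. Discard the edges with a coefficient
larger than $Y$. If $Y>0$, round the other coefficients down to multiples of
$\eps Y/(2n)$. This changes the value of a solution by at most $\eps Y/2$. The $q$
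rounded linear parts and the cardinalities $|S_1|$ and $|S_2|$ can be encoded as
the digits of one integer weight of magnitude $(2n/\eps)^{O(q)}$. It suffices to
find one solution for each attainable weight.

A bipartite perfect matching of prescribed weight can be found in randomized time
polynomial in the graph size and the largest weight (Camerini et al.\ 1992). For
paths, dynamic programming finds a walk with at most $n$ edges of each attainable
weight. Removing its cycles increases neither the $q$ functions nor the two
cardinalities.
\end{proof}

The scheme is quasi-polynomial for all $k$ and $\Gamma$. It is polynomial if
$\Gamma\ge(1+\delta)k$ for a fixed $\delta>0$, or if $\Gamma$ is fixed.

\subsection{Matroids}

For matroids, we remove the dependence on $\Lambda$ by using the geometric decay
in Theorem~\ref{thm:boxes}(ii).

\begin{theorem}\label{thm:matroid}
Let $X$ be the set of bases of a matroid given by an independence oracle. In time
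$(2n)^{O(\eps^{-3}\log^2(2/\eps))}$, one can compute a list of bases that
contains, for every $S^*\in X$, a basis $S$ with $f(S)\le f(S^*)$ and
$\beta(S)\le(1+\eps)\beta(S^*)$. In particular, \eqref{P} has a polynomial-time
approximation scheme even if $k$ and $\Gamma$ are part of the input.
\end{theorem}

\begin{proof}
Replace each item by three parallel elements, one for each label. Let $P$ be the
base polytope of the resulting matroid, intersected with the cardinality
constraints for labels $1$ and $2$. These two constraints define a partition
matroid. By the integrality of the matroid intersection polytope (Edmonds 1970),
the vertices of $P$ are exactly the labelings in $Z$.

Let $z^*$ and $(\cC,V)$ be given by Theorem~\ref{thm:boxes}(iii) for $S^*$. Call an
element \emph{heavy} if, for some $j$, its coefficient in $g_{B_j}$ exceeds
$\eps V/(j+2)$. By Theorem~\ref{thm:boxes}(ii), this requires $j\le j_0$ for some
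$j_0=O(\eps^{-1}\log(2/\eps))$. Since $g_{B_j}(z^*)\le49V$, the labeling $z^*$
contains at most $\sum_{j\le j_0}49(j+2)/\eps=O(\eps^{-3}\log^2(2/\eps))$ heavy
elements. We enumerate all possibilities for the pair and for these elements.

Fix the variables of the guessed elements to one and those of all other heavy
elements to zero. For $j=q,q-1,\dots,0$, compute an optimal vertex $z^j$ of the
linear program that minimizes the first-stage cost over $P$, subject to the
current fixings and to
\[
  g_{B_1}(z),\dots,g_{B_j}(z)\le(1+48\eps)V.
\]
Then fix all integer coordinates of $z^j$. Each step takes polynomial time by the
ellipsoid method.

For the correct guess, $z^*$ is feasible for the first program, and each $z^j$ is
feasible for the next one. The last vertex $z^0$ is a vertex of $P$. It is thus a
labeling of a basis $S$ with $f(S)\le f(S^*)$.

The point $z^j$ lies on a face of the base polytope of dimension at most $j+2$. A
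point on an $h$-dimensional face of a matroid polytope has at most $2h$ fractional
coordinates (Grandoni et al.\ 2014). Hence, $z^0$ differs from $z^j$ in at most
$2(j+2)$ coordinates, none of which is heavy. This gives
\[
  g_{B_j}(z^0)\le g_{B_j}(z^j)+2\eps V\le(1+50\eps)V,\qquad j\in[q].
\]
By \eqref{eq:sound}, we have $\beta(S)\le(1+50\eps)(1+\eps)\beta(S^*)$. Rescaling
$\eps$ finishes the proof.
\end{proof}

\subsection{A Fixed Number of Deletions}

For fixed $k$, a solver for the nominal problem $\min\{d(S):S\in X\}$ with $d\ge0$
is sufficient.

\begin{theorem}\label{thm:fixed}
For every $X$, $\Gamma$, and $k\ge1$, Problem~\eqref{P} can be approximated within
$(1+\eps)\alpha$ using $(2n)^{O(k/\eps^2)}$ time and calls to a nominal
$\alpha$-approximation algorithm. For $\Gamma=1$, the ratio $\alpha$ is achieved
with $(2n)^{O(k)}$ calls.
\end{theorem}

The proof is given in Appendix~\ref{app:B}.

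\section{Hardness Results}\label{sec:hard}

\subsection{Exact Solution}

For fixed $k$, an exact nominal solver solves \eqref{P} with polynomially many
calls if $k=0$ (Bertsimas and Sim 2003) or $\Gamma=1$ (Theorem~\ref{thm:fixed}).
We now show that all remaining parameter values lead to hard problems.

\begin{theorem}\label{thm:np}
For all fixed $k\ge1$ and $\Gamma\ge2$, the decision version of \eqref{P} is
strongly NP-complete for the assignment, the spanning tree, and the shortest path
problem. In particular, there is no fully polynomial-time approximation scheme
unless $\mathrm{P}=\mathrm{NP}$.
\end{theorem}

\begin{proof}
The problem is in NP because $\beta$ can be evaluated in polynomial time. We reduce
from satisfiability with at most three occurrences per variable, which is
NP-complete (Tovey 1984). Let the formula have $v$ variables and $m\ge2$ clauses.
After complementing variables, each of them occurs at most once negatively.

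We create a \emph{literal item} $i$ with an interval $[l_i,u_i]$ for each
occurrence. The negative occurrence of variable $t\in[v]$ gets $[3t,3t+2]$. Its
positive occurrences get distinct one-point intervals from $\{3t\}$, $\{3t+1\}$,
and $\{3t+2\}$. Two intervals intersect if and only if their literals are
complementary. With $W:=3v+3$, we set
\[
  f_i=W-l_i,\qquad a_i=2W+l_i,\qquad b_i=a_i+W+u_i.
\]
We add $\Gamma-2$ items with $(f,a,b)=(0,0,2W)$ and $k-1$ items with
$(f,a,b)=(0,5W,5W)$. A plan consists of all added items and one literal item per
clause.

Literal items satisfy $2W\le a_i<3W\le b_i<5W$. In every scenario, it is thus
optimal to delete the $k-1$ items of cost $5W$ and the most expensive literal item.
Raising an item with data $(0,0,2W)$ increases the recovery cost by $2W$, whereas
raising any other item increases it by less. Hence, some worst case raises these
$\Gamma-2$ items and two literal items $i\ne j$. The more expensive of $i$ and $j$
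is then deleted. Since $(b_i-a_i)+(b_j-a_j)-b_i=u_j-l_i-W$, we obtain
\[
  f(S)+\beta(S)=(3m+2\Gamma-5)W+\max_{i\ne j}\min\{u_j-l_i,\,u_i-l_j\},
\]
where $i$ and $j$ range over the literal items of $S$. The last term is negative if
and only if the chosen intervals are pairwise disjoint. Such a plan exists if and
only if the formula is satisfiable. All data are polynomially bounded integers.

It remains to realize plans that select one item from each of several groups,
where each added item forms its own group. For trees and paths, we connect bundles
of parallel edges in series. For assignments, a group of $h$ items becomes the first
row of an $h\times h$ diagonal block. The other entries of the block have zero data,
which does not affect $\beta$. Entries outside the blocks get the prohibitive
first-stage cost $(3m+2\Gamma)W$.
\end{proof}

\subsection{Tightness of the Ratio}\label{sec:tight}

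We assume that $\Lambda$, and hence $\Gamma$, exceeds a sufficiently large absolute
constant. Then $\kappa\ge\Gamma/2$. Let
\[
  m_0:=2\big\lceil\max\{r,\sqrt\Gamma\}\big\rceil,\quad
  L:=\lfloor\log_2(\kappa/m_0)\rfloor-1,\quad
  m_j:=2^jm_0,\quad m:=\sum_{j=1}^Lm_j.
\]
We have $m\le\kappa$. From $\kappa/m_0\ge2^{(\Lambda-1)/2}/8$, we get
$\Lambda/2-6\le L\le\log_2\Gamma$. Let $p$ be a prime between $100\Gamma$ and
$200\Gamma$.

For each $j\in[L]$, we create two \emph{pools} $P_j$ and $Q_j$ of items. Each is a
copy of $[m_j]\times\F_p$. Items in $P_j$ have $(a,b)=(1/m_j,1)$, and items in $Q_j$
have $(a,b)=(0,1/m_j)$. A further set $F$ consists of $\kappa-m$ items with
$(a,b)=(0,1)$ and $s$ items with $(a,b)=(1,1)$. All first-stage costs are zero, and
$n=O(k+\Gamma^2)$.

We only consider sets that consist of $F$ and, for each $j$, of $n_j$ items from
$P_j$ and $n_j$ items from $Q_j$, where $\sum_jn_j=m$. Such a set has exactly $k$
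items with $b_i=1$. It is called \emph{regular} if $n_j=m_j$ for all $j$, and
\emph{bad} if $n_j\ge Lm_j/108$ for some~$j$. Bad sets exist; take $n_1=m$.

\begin{lemma}\label{lem:gap}
Regular sets satisfy $\beta(S)\le5$, and bad sets satisfy $\beta(S)\ge L/108$.
\end{lemma}

Let $d=(d^0,d^1,d^2)$ be costs for \eqref{D}. For each pool with index $j$ and each
label~$\ell$, the \emph{cheap set} consists of the $Lm_j$ items of the pool with the
smallest costs $d^\ell_i$, where ties are broken by a fixed order. There are $6L$
cheap sets. We say that $d$ \emph{exposes} a regular set $S$ if some cheap set with
index $j$ contains more than $m_j/12$ items of $S$.

\begin{lemma}\label{lem:exchange}
Suppose that $d$ does not expose the regular set $S$. For every assignment of the
labels $0,1,2$ to the items of $S$, there is a labeled bad set that has the same
number of items of each label and at most the same cost.
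\end{lemma}

Both lemmas are proved in Appendix~\ref{app:C}. For $\varphi\colon[m_L]\to\F_p$, let
$S_\varphi$ be the regular set that contains the items $(x,\varphi(x))$,
$x\in[m_j]$, of both $P_j$ and $Q_j$ for all~$j$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $X_0$ be the family of bad sets, and fix an exact solver for \eqref{D} on $X_0$.
Let $X_\varphi:=X_0\cup\{S_\varphi\}$ for a uniformly random $\varphi$. The solver
for $X_\varphi$ gives the same answer as the one for $X_0$ whenever that answer is
optimal. By Lemma~\ref{lem:exchange}, this is the case unless the query exposes
$S_\varphi$. By Lemma~\ref{lem:gap}, a ratio below $L/540$ requires the output
$S_\varphi$.

For a fixed cheap set with index $j$, the number of its items in $S_\varphi$ is a
sum of independent indicators with mean $Lm_j/p\le m_j/100$. By the Chernoff bound,
it exceeds $m_j/12$ with probability at most
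\[
  (12\mathrm{e}/100)^{m_j/12}\le2^{-\sqrt\Gamma/3},
\]
where we use $m_j\ge4\sqrt\Gamma$.

Consider an algorithm that makes at most $h$ calls, and fix its random bits. Its
queries and its output on $X_0$ do not depend on $\varphi$. It can succeed on
$X_\varphi$ only if one of these queries exposes $S_\varphi$ or if this output
equals $S_\varphi$. This has probability at most $(6Lh+1)2^{-\sqrt\Gamma/3}$.
Averaging over the random bits shows that a success probability of $1/2$ requires
$h=2^{\Omega(\sqrt\Gamma)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Let $\Phi$ be a Boolean formula with $v$ variables, where $v$ is large. We use the
above construction with $k=\Gamma=v^3$, so that $\Lambda=\Theta(\log n)$. For
$\sigma\in\{0,1\}^v$, let $\varphi_\sigma(x):=\sum_{t=1}^v\sigma_tx^{t-1}$ over
$\F_p$. The family $X_\Phi$, which is encoded by $\Phi$, consists of the bad sets and
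the sets $S_{\varphi_\sigma}$ for which $\sigma$ satisfies $\Phi$. By
Lemma~\ref{lem:gap}, the optimum of \eqref{P} is at most $5$ if $\Phi$ is
satisfiable and at least $L/108$ otherwise.

It remains to solve \eqref{D} on $X_\Phi$ in polynomial time, for arbitrary costs
and arbitrary bounds on $|S_1|$ and $|S_2|$. A cheapest labeled bad set is found by
dynamic programming. We scan the items pool by pool and record the label counts,
the numbers of items taken from the current $P_j$ and $Q_j$, the sum of the
completed $n_j$, and whether one of them has reached $Lm_j/108$.

By Lemma~\ref{lem:exchange}, only exposed sets $S_{\varphi_\sigma}$ can be cheaper.
Given $h$ distinct points in $\F_p^2$, the algorithm of Guruswami and Sudan (1999)
lists, in time polynomial in $h$ and $p$, all polynomials of degree at most $v$ that
pass through more than $\sqrt{vh}$ of them. We apply it to every cheap set, so that
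$h=Lm_j$. For large $v$, we have $m_j\ge4v^{3/2}\ge144vL$ and thus
$m_j/12\ge\sqrt{vh}$. Hence, every $\varphi_\sigma$ for which $S_{\varphi_\sigma}$
is exposed is listed. We keep those whose coefficients form a satisfying
assignment, label their sets optimally by dynamic programming, and return the
cheapest solution found.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined what remains of the Bertsimas--Sim theorem when up to $k$
components of a plan can be deleted. Exact solvability is lost for $k\ge1$ and
$\Gamma\ge2$. Approximability is preserved up to a factor of $\Theta(\Lambda)$ in
general, and up to $1+\eps$ for fixed $k$ and for matroids. The quantity $\Lambda$
is, up to a constant factor, the number of linear scenarios in our reformulation.

Our algorithms are designed for their guarantees, and their running times have large
exponents. Moreover, the logarithmic lower bound uses specially constructed feasible
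sets. We do not settle whether the assignment problem admits a polynomial-time
approximation scheme when $\Lambda$ and $k$ are both unbounded. By
Theorem~\ref{thm:boxes}, it would be enough to approximate \eqref{eq:minmax} in time
that is single-exponential in the number of scenarios.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Beck, Y., C. B\"using, and I. Ljubi\'c (2026). Exact methods for solving
  $k$-delete recoverable robust 0--1 problems under budgeted uncertainty.
  arXiv:2609.29478.
\item Bertsimas, D. and M. Sim (2003). Robust discrete optimization and network
  flows. \emph{Math. Program.} 98, 49--71.
\item B\"using, C., A. M. C. A. Koster, and M. Kutschka (2011). Recoverable robust
  knapsacks: $\Gamma$-scenarios. \emph{Proc. INOC}.
\item Camerini, P. M., G. Galbiati, and F. Maffioli (1992). Random pseudo-polynomial
  algorithms for exact matroid problems. \emph{J. Algorithms} 13, 258--273.
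\item Chakrabarty, D. and C. Swamy (2019). Approximation algorithms for minimum norm
  and ordered optimization problems. \emph{Proc. STOC}.
\item Chassein, A., M. Goerigk, A. Kasperski, and P. Zieli\'nski (2018). On
  recoverable and two-stage robust selection problems with budgeted uncertainty.
  \emph{European J. Oper. Res.} 265, 423--436.
\item Chen, K., J. Li, Y. Rabani, and Y. Zhang (2025). New results on a general
  class of minimum norm optimization problems. arXiv:2504.13489.
\item Dobzinski, S. and J. Vondr\'ak (2012). From query complexity to computational
  complexity. \emph{Proc. STOC}.
\item Drange, P. G., F. V. Fomin, P. Golovach, and D. Sagunov (2025). Discounted
  cuts: A Stackelberg approach to network disruption. arXiv:2511.10804.
\item Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In:
  \emph{Combinatorial Structures and Their Applications}, 69--87.
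\item Goerigk, M., D. Henke, and L. Wulf (2026). The complexity landscape of
  two-stage robust selection problems with budgeted uncertainty. arXiv:2602.16465.
\item Goerigk, M., S. Lendl, and L. Wulf (2022). Recoverable robust representatives
  selection problems with discrete budgeted uncertainty. \emph{European J. Oper.
  Res.} 303, 567--580.
\item Grandoni, F., R. Ravi, M. Singh, and R. Zenklusen (2014). New approaches to
  multi-objective optimization. \emph{Math. Program.} 146, 525--554.
\item Gr\"une, C. and L. Wulf (2024). On the complexity of recoverable robust
  optimization in the polynomial hierarchy. arXiv:2411.18590.
\item Guruswami, V. and M. Sudan (1999). Improved decoding of Reed--Solomon and
  algebraic-geometry codes. \emph{IEEE Trans. Inform. Theory} 45, 1757--1767.
\item Kir\'aly, T., L. C. Lau, and M. Singh (2012). Degree bounded matroids and
  submodular flows. \emph{Combinatorica} 32, 703--720.
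\item Liebchen, C., M. L\"ubbecke, R. M\"ohring, and S. Stiller (2009). The concept
  of recoverable robustness, linear programming recovery, and railway applications.
  In: \emph{Robust and Online Large-Scale Optimization}, 1--27.
\item Papadimitriou, C. H. and M. Yannakakis (2000). On the approximability of
  trade-offs and optimal access of web sources. \emph{Proc. FOCS}.
\item Tovey, C. A. (1984). A simplified NP-complete satisfiability problem.
  \emph{Discrete Appl. Math.} 8, 85--89.
\item Wood, R. K. (1993). Deterministic network interdiction. \emph{Math. Comput.
  Modelling} 17, 1--18.
\end{list}}

\appendix

\section{Proofs of Lemmas~\ref{lem:canonical} and~\ref{lem:perturb}}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:canonical}]
Let $D:=S_2\cup(U\cap S_1)$. Sort $S$ by non-increasing $c^U$, breaking ties in favor
of $D$. It suffices to show that each $i\in D$ is among the first $k$ items.

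If $i\in U\cap S_1$, every $j\in S_0$ satisfies $c_j^U\le b_j\le b_i=c_i^U$ and
$j\notin D$. Hence, $i$ and all its predecessors lie in $S_1\cup S_2$, which has $k$
elements.

If $i\in S_2$, then $s>0$ and thus $s+\Gamma=k$. Every
$j\in S\setminus(S_2\cup U)$ satisfies $c_j^U=a_j\le a_i\le c_i^U$ and $j\notin D$.
Hence, $i$ and all its predecessors lie in $S_2\cup U$, which has at most $k$
elements.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:perturb}]
(i) The term $rw$ grows by $r\xi$, each summand for $S_1$ grows by at most $\xi$, and
no summand for $S_0$ grows. Moreover, $r+|S_1|\le\Gamma$.

(ii) We have $r\bar w\le\lambda rw$ and
$\min\{(a_i-\underline\mu)^+,\bar w\}\le\lambda\min\{(a_i-\mu)^+,w\}$. The summand
for $i\in S_0$ in $G$ does not change if $b_i-w$ is replaced by $(b_i-w)^+$. The
claim thus follows from
\begin{align*}
  \min\{a_i,\bar\mu+\bar w\}&\le\lambda\min\{a_i,\mu+w\}+\xi,\\
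  \min\{b_i-\underline w,\bar\mu\}&\le\lambda\min\{(b_i-w)^+,\mu\}+\xi.
\end{align*}

(iii) Every summand is at most $G$. If $G<\mu$, both minima in each summand for $S_0$
are therefore attained by their first arguments, and $\bar\mu=\infty$ changes
nothing. If $G<w$, then $rw\le G$ forces $r=0$. The minima $\min\{(a_i-\mu)^+,w\}$
for $i\in S_1$ and $\min\{a_i,\mu+w\}$ for $i\in S_0$ are attained by their first
arguments, and $\bar w=\infty$ changes nothing.
\end{proof}

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:B}

Let $S^*$ be optimal. All guesses below are enumerated, and the best plan found is
returned. We can restrict the nominal algorithm to a set $A\supseteq S^*$ by giving
all other items a cost larger than $\alpha\,d(A)$. If $S^*$ has no more items than we
are about to guess, we guess $A=S^*$ instead. By monotonicity, every plan contained
in $A$ is then optimal.

\emph{Case $\Gamma\ge k(1+1/\eps)$.} Guess a set $K$ of $k$ items of $S^*$ with the
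largest $b_i$. Let $\psi(S)$ be $a(S\setminus K)$ plus the sum of the $\Gamma$
largest deviations $b_i-a_i$ in $S\setminus K$. Always deleting $S\cap K$ shows that
$\beta(S)\le\psi(S)$ for all $S$. Now raise $K$ together with the $\Gamma-k$ items of
largest deviation in $S^*\setminus K$. Deleting $K$ is then optimal, so that
\[
  \beta(S^*)\ge(1-k/\Gamma)\,\psi(S^*)\ge\psi(S^*)/(1+\eps).
\]
Minimizing $f+\psi$ is a budgeted robust problem without recovery. It can be
approximated within $\alpha$ by $n+1$ nominal calls (Bertsimas and Sim 2003).

\emph{Case $\Gamma<k(1+1/\eps)$.} Guess a set $H_1$ of $k+\Gamma/\eps$ items of $S^*$
with the largest $a_i$, and a set $H_2$ of $\Gamma$ items of $S^*\setminus H_1$ with
the largest $b_i$. Their union $H$ has $O(k/\eps^2)$ items. Let
\[
  a^\circ:=\min_{i\in H_1}a_i,\qquad b^\circ:=\min_{i\in H_2}b_i,\qquad
  A:=H\cup\{i:a_i\le a^\circ,\ b_i\le b^\circ\}.
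\]
Then $S^*\subseteq A$, and the nominal scenario gives
$\Gamma a^\circ\le\eps\beta(S^*)$. We claim that
\begin{equation}\label{eq:sandwich}
  0\le\beta(T)-\beta(H)-a(T\setminus H)\le\Gamma a^\circ
  \qquad\text{for }H\subseteq T\subseteq A.
\end{equation}
If $U\subseteq H$, the $k$ most expensive items of $T$ can be chosen in $H$. Thus,
$R(T,U)=R(H,U)+a(T\setminus H)$, which gives the lower bound. For general $U$ with
$|U|\le\Gamma$, there is an injection $\pi\colon U\setminus H\to H_2\setminus U$. Let
$U'\subseteq H$ arise from $U$ by replacing each $i\in U\setminus H$ by $\pi(i)$. The
items $i$ and $\pi(i)$ have the costs $b_i$ and $a_{\pi(i)}$ under $U$, and the costs
$a_i$ and $b_{\pi(i)}$ under $U'$. We have $b_i\le b_{\pi(i)}$ and
$a_{\pi(i)}\le a_i+a^\circ$. The recovery cost is symmetric, monotone, and
$1$-Lipschitz in each cost. Hence, $R(T,U)\le R(T,U')+\Gamma a^\circ$, which
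proves~\eqref{eq:sandwich}.

Run the nominal algorithm on $A$ with $d_i=f_i$ for $i\in H$ and $d_i=f_i+a_i$
otherwise. By \eqref{eq:sandwich} for $T=S\cup H$ and $T=S^*$, its output $S$
satisfies
\[
  f(S)+\beta(S)\le d(S)+\beta(H)+\eps\beta(S^*)
  \le(\alpha+\eps)\big(f(S^*)+\beta(S^*)\big).
\]

\emph{The ratio $\alpha$ for $\Gamma=1$.} Guess a set $H$ of $k$ items of $S^*$ with
the largest $a_i$, and let $a^\circ:=\min_{i\in H}a_i$. If $T\supseteq H$ and
$a_i\le a^\circ$ on $T\setminus H$, raising an item of $H$ has no effect, whereas
raising $i\in T\setminus H$ adds $\tau_i:=\min\{b_i,a^\circ\}-a_i$ to the recovery
cost $a(T\setminus H)$. Guess $\tau:=\max_{i\in S^*\setminus H}\tau_i$, and let
$A:=H\cup\{i:a_i\le a^\circ,\ \tau_i\le\tau\}$. Then
$\beta(T)\le a(T\setminus H)+\tau$ for $H\subseteq T\subseteq A$, with equality for
$T=S^*$. The same choice of $d$ as above gives the ratio~$\alpha$. \qed

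\section{Proofs of Lemmas~\ref{lem:gap} and~\ref{lem:exchange}}\label{app:C}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $S$ be regular and $t_j:=1/m_j$. Put the $s$ items with $a_i=1$ into $S_2$ and
the other $\kappa$ items with $b_i=1$ into $S_1$. Then
\[
  G(z;\mu,w)=rw+\sum_{j=1}^Lm_j
  \big(\min\{(t_j-\mu)^+,w\}+\min\{(t_j-w)^+,\mu\}\big).
\]
For $\nu\ge2t_1$, we have $G(z;\nu-t_1,t_1)=rt_1\le1$. For $0<\nu<2t_1$, the
geometric growth of $m_j$ gives
\[
  G(z;\nu/2,\nu/2)\le rt_1+\nu\sum_{j:\,m_j<2/\nu}m_j\le5.
\]
Since also $G(z;0,0)=0$, Proposition~\ref{prop:label}(i) yields $\beta(S)\le5$.

Let $S$ be bad with $n_j\ge Lm_j/108$. Raise its $n_j$ items in $Q_j$ and its
$\kappa-n_j$ items outside $P_j$ that satisfy $a_i<b_i=1$. These are
$\kappa\le\Gamma$ items. Afterward, at least $k+n_j$ items cost $t_j$ or more, so that
$\beta(S)\ge n_jt_j\ge L/108$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
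Consider a pool with index $j$. Some label $\ell$ is carried by at least $m_j/3$ of
its items in $S$. We call $\ell$ the label of the pool. At least
$m_j/3-m_j/12=m_j/4$ of these items lie outside the cheap set for this pool and
label, and we mark exactly $y_j:=m_j/4$ of them. The \emph{price} of the pool is the
largest cost $d_i^\ell$ in this cheap set. With label $\ell$, each marked item costs
at least the price. Moreover, the cheap set contains at least $Lm_j/4$ items outside
$S$, each of which costs at most the price.

Let $\tau_j$ be the sum of the prices of $P_j$ and $Q_j$. There is a set
$J\subseteq[L]$ with $|J|\ge L/9$ on which the pair of labels of $P_j$ and $Q_j$ is
constant. The polytope
\[
  \Big\{u\in\mathbb{R}^J_{\ge0}:\ \sum_{j\in J}u_j=\sum_{j\in J}y_j,\
  \sum_{j\in J}\tau_ju_j=\sum_{j\in J}\tau_jy_j,\
  \sum_{j\in J}\frac{u_j}{m_j}=\frac{|J|}4\Big\}
\]
contains $y$. It thus has a vertex $u$, which has at most three non-zero coordinates.
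By the last equation, $u_j\le Lm_j/4$ for all $j\in J$, and
$u_{j^*}\ge|J|m_{j^*}/12\ge Lm_{j^*}/108$ for some $j^*\in J$.

The polytope given by $\lfloor u_j\rfloor\le u'_j\le\lceil u_j\rceil$ and
$\sum_{j\in J}u'_j=\sum_{j\in J}y_j$ is integral and contains $u$. It therefore
contains an integer point $u'$ with
$\sum_{j\in J}\tau_ju'_j\le\sum_{j\in J}\tau_jy_j$. Since $Lm_j/4$ is an integer, we
still have $u'_j\le Lm_j/4$.

For every $j\in J$ and in both $P_j$ and $Q_j$, replace the marked items by $u'_j$
items outside $S$ from the cheap set considered above, and give them the label of the
pool. The cost changes by at most $\sum_{j\in J}\tau_j(u'_j-y_j)\le0$. Because the
pair of labels is constant on $J$ and $\sum_{j\in J}u'_j=\sum_{j\in J}y_j$, all label
counts and the equation $\sum_jn_j=m$ are preserved. Finally,
$n_{j^*}=3m_{j^*}/4+u'_{j^*}\ge u_{j^*}$, so the new set is bad.
\end{proof}

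\end{document}
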